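# Query Answering over Safe, Msafe and Csafe Quad-Systems: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quad-system is a set of contextualized RDF triples together with forall-existential bridge rules. The main theorem of Joseph, Kuper, Mossakowski and Serafini states that conjunctive query entailment over csafe, msafe and safe quad-systems is PTIME-complete in data complexity and 2EXPTIME-complete in combined complexity. We give a short proof for the csafe and msafe classes. Its hardness part uses four rule schemata and builds no order on blank nodes. For the safe class the statement is false: the same proof shows that the problem is 2EXPTIME-complete in data complexity and 3EXPTIME-complete in combined complexity. As in the original work, reasoning inside a context is given by a fixed finite set of existential-free rules. The lower bounds assume that these rules add no facts with user-defined predicates to a graph that avoids the reserved vocabulary.

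**Keywords:** Quads, Bridge rules, Contextualized query answering, Chase, Alternation, Semantic Web

## 1 Introduction

A statement on the Semantic Web often holds only for a given source, place or time. A *quad* $c\colon(s,p,o)$ records this by attaching a context $c$ to an RDF triple. *Bridge rules* carry knowledge between contexts, and may create new values on the way, as in

$$c_1\colon(x,\mathsf{won},z)\ \to\ \exists y\ c_2\colon(x,\mathsf{holdsTrophy},y).$$

Since such rules make query answering undecidable, Joseph et al. [1] introduced the *csafe*, *msafe* and *safe* quad-systems, on which forward chaining terminates. Their main result [1, Theorem 4] asserts that, for each class, query entailment is PTIME-complete in data complexity and 2EXPTIME-complete in combined complexity.

Their upper bound unravels descendance graphs into trees and counts the trees. Their lower bound follows Calì et al. [2]: it generates doubly exponentially many blank nodes, orders them, and uses them to index the cells and time steps of a Turing machine.

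Here a blank node stands for a whole configuration. Repeated pairing already produces every word of a given exponential length, and a single rule runs a finite automaton on pairs of such words. Initial configurations, moves and final configurations are all recognized by automata. Orders, counters for cells and time, and inertia rules are therefore unnecessary.

Under the conventions on local inference given in Section 2, the contributions are:

1. We prove the theorem in full for csafe and msafe quad-systems. One recurrence gives the upper bounds, and four rule schemata replace the eighteen displayed in the reduction of [1].
2. We show that the theorem cannot be proved as printed, because both of its upper bounds fail for safe quad-systems.
3. We determine the correct bounds for that class: 2EXPTIME-complete in data complexity and 3EXPTIME-complete in combined complexity.

No lemma of [1] is used. The outside ingredients are three textbook results: the characterization of alternating space, the PTIME-hardness of monotone circuit evaluation, and the time hierarchy theorem.

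Sections 2 and 3 recall quad-systems and their chase. Section 4 contains the theorem and its proof. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Contextualized Quad-Systems

*Constants* are URIs, blank nodes and literals. In a *quad* $c\colon(s,p,o)$, the context $c$ is a URI and $s,p,o$ are constants. A *quad pattern* also allows variables for $s,p,o$. A *bridge rule* (BR) has the form

$$body(\vec x,\vec z)\ \to\ \exists\vec y\ head(\vec x,\vec y),$$

where body and head are conjunctions of quad patterns without blank nodes. The shared variables $\vec x$ form its *frontier*.

**Definition 1 (Quad-system).** A quad-system $QS=\langle Q,R\rangle$ consists of a finite set $Q$ of quads and a finite set $R$ of BRs.

*Semantics.* As in [1, Sections 3.1 and 6], the local semantics is given by a fixed finite set LIR of existential-free rules on triples, and $R$ tacitly includes a copy of LIR for each context. Entailment is then first-order entailment, with contexts read as ternary predicates and blank nodes as existentially quantified.

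For the lower bounds only, we assume that local inference leaves user vocabulary alone:

> **(L)** Some URIs are *reserved*, and infinitely many are not. If a graph contains only unreserved URIs and blank nodes, then every triple added by closing it under LIR has a reserved predicate.

This is vacuous for the simple semantics. It also holds for RDF, RDFS and OWL-Horst, the other semantics named in [1]. About an unreserved term of such a graph, these derive only that it is a resource or a property, and reflexive statements such as $(p,\texttt{rdfs:subPropertyOf},p)$.

## 3 Query Answering on Quad-Systems

A boolean *contextualized conjunctive query* (CCQ) is an existentially closed conjunction of quad patterns. *CCQ entailment* over a class of quad-systems asks whether $QS\models CQ$, given a member $QS$ of the class and a boolean CCQ $CQ$. For *combined complexity* the input is $Q$, $R$ and $CQ$. For *data complexity*, $R$ and $CQ$ are fixed. In [1] the schema triples of $Q$ are fixed too. Our upper bounds do not need this, and our reductions use no schema triples.

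### 3.1 dChase of a Quad-System

A *trigger* in a set $J$ of quads is a BR $r$ together with an assignment $\mu$ that maps its body into $J$. It is *active* if no extension of $\mu$ maps the head into $J$. *Applying* it adds the image of the head under $\mu$, with a fresh *Skolem blank node* for each existential variable.

Start from $Q$ and apply one active trigger at a time, for as long as there is one. The union of all stages is $dChase(QS)$. In [1] the trigger is selected breadth-first and then lexicographically. We use only that selecting from the list of active triggers takes polynomial time.

The following fact is standard [3].

**Lemma 1.** *If $dChase(QS)$ is finite, then it satisfies every BR of $QS$, and $QS\models CQ$ iff some assignment maps $CQ$ into $dChase(QS)$.*

*Proof.* Each step adds a quad, so the construction stops, and no trigger is then active. Thus the dChase is a model and satisfies every entailed query.

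Conversely, $Q$ maps homomorphically into any model. The map extends over each step, by sending the fresh nodes to the witnesses that the model has for the applied BR. So a query that holds in the dChase holds in every model. ∎

## 4 Safe, Msafe and Csafe Quad-Systems: Exact Complexity

Let the Skolem node $b$ be created for the variable $y$ by the trigger $(r,\mu)$. Its *origin rule* is $r$, and its *origin vector* is $\mu(\vec x)$. Its *origin contexts* are the contexts of the head patterns containing $y$. The entries of the origin vector are the *children* of $b$, and *descendant* is the transitive closure of child.

Write $\vec v\cong\vec w$ if a bijective renaming of blank nodes turns $\vec v$ into $\vec w$. URIs and literals are not renamed.

**Definition 2 (Safety [1]).** A quad-system is

- *csafe* if no Skolem node of its dChase has a Skolem descendant with the same set of origin contexts;
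- *msafe* if none has a Skolem descendant with the same origin rule;
- *safe* if none has a Skolem descendant with the same origin rule and a $\cong$-equivalent origin vector.

From now on, a triple written without a context belongs to one fixed context $c$, and

$$\mathrm{cat}(z,x,y)\quad\text{abbreviates}\quad(z,\mathsf{left},x)\wedge(z,\mathsf{right},y).$$

**Example 1.** Take distinct URIs $a,a',\ell_0,\dots,\ell_m$. Let $Q$ consist of $(a,\mathsf{lev},\ell_0)$, $(a',\mathsf{lev},\ell_0)$ and $(\ell_i,\mathsf{next},\ell_{i+1})$ for $i<m$. Take the single BR

$$(x,\mathsf{lev},v)\wedge(y,\mathsf{lev},v)\wedge(v,\mathsf{next},v')\ \to\ \exists z\ \mathrm{cat}(z,x,y)\wedge(z,\mathsf{lev},v').\tag{1}$$

A Skolem node at level $\ell_i$ has an origin vector $\langle x,y,\ell_i\rangle$. The origin vectors of its Skolem descendants end in URIs $\ell_j$ with $j<i$, so the system is safe.

Every ordered pair at one level produces a node at the next, so level $\ell_m$ has $2^{2^m}$ nodes. This contradicts [1, Lemma 3(iii)], according to which the dChase of a safe system with fixed rules has polynomial size.

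We turn to the upper bounds. Let $n\ge2$ bound the total size of $QS$ and $CQ$. Let $k\ge1$ bound the number of variables in each BR and in $CQ$, and let $e$ be the total number of existential variables, counted separately for each BR. We may take $e,k\le n$, and for data complexity both are constants.

A *chain* is a sequence of Skolem nodes, each a child of the previous one. Its members are distinct, since a child is older than its parent.

**Lemma 2.** *A chain has at most $e$ members if $QS$ is csafe or msafe, and at most $e(2n)^k$ members if $QS$ is safe.*

*Proof.* Nodes created for the same existential variable have the same origin rule and origin contexts. In a csafe or msafe system, a chain therefore uses each existential variable at most once.

For a safe system, rename the blank nodes of each origin vector $1,2,\dots$ in order of first occurrence. Vectors with the same result are $\cong$-equivalent. At most $e$ BRs create nodes, and each admits at most $(n+k)^k\le(2n)^k$ results. No two members of a chain agree on both the BR and the result. ∎

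**Lemma 3.** *If all chains have at most $d$ members, then the dChase has at most $N=n^{(k+2)^d}$ constants, and $QS\models CQ$ can be decided in time $N^{O(k)}$.*

*Proof.* Once a trigger has been applied, no trigger with the same BR and frontier values is active. Hence a Skolem node is determined by its existential variable and its origin vector.

Let $N_j$ count the input constants together with the Skolem nodes that start no chain of more than $j$ members. Put $B_j=n^{(k+2)^j}$. Then $N_0\le B_0$, and $N_j\le B_j$ implies

$$N_{j+1}\ \le\ n+eB_j^{\,k}\ \le\ 2nB_j^{\,k}\ \le\ B_j^{\,k+2}=B_{j+1}.$$

So there are at most $B_d=N$ constants, and hence at most $N^4$ quads and steps. Trying all assignments performs a step, or evaluates $CQ$, in time $N^{O(k)}$. The answer is correct by Lemma 1. ∎

**Theorem 1.** *The following hold for CCQ entailment, where hardness assumes (L).*

1. *Over csafe quad-systems, and over msafe quad-systems, it is PTIME-complete in data complexity and 2EXPTIME-complete in combined complexity.*
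2. *Over safe quad-systems, it is 2EXPTIME-complete in data complexity and 3EXPTIME-complete in combined complexity.*

*Proof.* (Membership) By Lemma 3 the running time is $n^{O(k(k+2)^d)}$, with $d$ given by Lemma 2.

In part 1 we have $d=e$. The time is polynomial for constant $e,k$, and doubly exponential in general.

In part 2 we have $d=e(2n)^k$, which is polynomial for constant $e,k$ and exponential in general. The time is then doubly and triply exponential, respectively.

(Hardness) All four lower bounds are proved in Section 4.1. ∎

By the time hierarchy theorem, $\mathrm{PTIME}\subsetneq\mathrm{2EXPTIME}\subsetneq\mathrm{3EXPTIME}$. Part 2 therefore refutes both assertions of [1, Theorem 4] about safe quad-systems.

### 4.1 Hardness of CCQ Entailment

We use alternating Turing machines with one tape, infinite to the right, over an alphabet $\Sigma$ with blank $\Box$. States are existential, universal, accepting or rejecting. In the first two kinds of state there are two possible moves, $\delta_0$ and $\delta_1$, each shifting the head by one cell. The *accepting configurations* form the least set that contains

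- every configuration in an accepting state,
- every existential configuration with a successor in the set, and
- every universal configuration with both successors in the set.

Chandra, Kozen and Stockmeyer [4] proved that $\mathrm{ASPACE}(s(n))=\bigcup_{C>0}\mathrm{DTIME}(C^{s(n)})$ for $s(n)\ge\log n$. Consequently, a language in 2EXPTIME or 3EXPTIME is accepted by such a machine $M$ that, on input $w$, stays within the first $2^d\ge|w|$ cells, where

$$d=m\ \text{ for 2EXPTIME},\qquad d=2^m-1\ \text{ for 3EXPTIME},$$

and $m$ is polynomial in $|w|$. Fix $M$, and let $w$ be a nonempty input.

*Configurations and moves.* Let $\Gamma$ consist of $\Sigma$ and the *marked* letters $\langle q,a\rangle$, for states $q$ and $a\in\Sigma$. A *configuration word* is a word over $\Gamma$ with exactly one marked letter. It describes the configuration obtained by padding it with blanks. Let $\hat w$ be $w$ with its first letter marked by the initial state.

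A move replaces two adjacent letters. For $b\in\Sigma$, right and left moves have the forms

$$\langle q,a\rangle\,b\ \mapsto\ a'\,\langle q',b\rangle\qquad\text{and}\qquad b\,\langle q,a\rangle\ \mapsto\ \langle q',b\rangle\,a'.$$

For $j=0,1$, let $F_j$ contain the replacements made by $\delta_j$ in universal states and those made by either move in existential states.

Regard a pair of words of equal length as a word over $\Gamma\times\Gamma$. Put $D=\{(a,a)\mid a\in\Gamma\}$, and let $F_A\subseteq D$ consist of the pairs marked by an accepting state. Define

$$S_0=D^*F_0D^*,\qquad S_1=D^*F_1D^*,\qquad A=D^*F_AD^*,\qquad I=(\hat w,\hat w)(\Box,\Box)^*.$$

Each of these languages is the set of labels of the paths between two designated states of a finite automaton without $\varepsilon$-moves. For the first three, join the two states by one path for each member of the middle set, and put $D$-loops on both. For $I$, use a single path with a loop at its end. Let $\mathcal A$ be the disjoint union of the four automata. It has $O(|w|)$ states.

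*The quad-graph.* All URIs introduced below are distinct and unreserved. Take one for each letter of $\Gamma$, one for each state of $\mathcal A$, and one, written $[p,p']$, for each pair of states. The URIs of the four designated pairs are chosen independently of $w$ and are called $S_0,S_1,A,I$. Let

$$\mathrm{ends}(f,p,p')\quad\text{abbreviate}\quad(f,\mathsf{from},p)\wedge(f,\mathsf{to},p').$$

The quad-graph contains $\mathrm{ends}([p,p'],p,p')$ for all states $p,p'$. It also contains $(a,[p,p'],a')$ for each transition from $p$ to $p'$ labelled $(a,a')$.

*Transitions and acceptance.* Write $\mathrm{win}(x)$ for $(x,\mathsf{win},x)$. The following three BRs do not depend on $M$ or $w$:

$$\begin{aligned}&(x,f,x')\wedge(y,g,y')\wedge\mathrm{cat}(z,x,y)\wedge\mathrm{cat}(z',x',y')\\&\quad\wedge\mathrm{ends}(f,p_0,p_1)\wedge\mathrm{ends}(g,p_1,p_2)\wedge\mathrm{ends}(h,p_0,p_2)\ \to\ (z,h,z'),\end{aligned}\tag{2}$$

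$$(x,A,x)\ \to\ \mathrm{win}(x),\tag{3}$$

$$(x,S_0,y)\wedge(x,S_1,z)\wedge\mathrm{win}(y)\wedge\mathrm{win}(z)\ \to\ \mathrm{win}(x).\tag{4}$$

Rule (2) concatenates two paths of $\mathcal A$. The query is also fixed:

$$CQ=\exists x\ (x,I,x)\wedge\mathrm{win}(x).$$

*Generating the words.* We use a conjunction $L_i(x)$, read "$x$ has level $i$". Add $L_0(a)$ to the quad-graph for each $a\in\Gamma$. The remaining BRs express

$$L_i(x)\wedge L_i(y)\ \to\ \exists z\ \mathrm{cat}(z,x,y)\wedge L_{i+1}(z)\qquad(0\le i<d).\tag{$G_i$}$$

The three reductions differ only in how this family is written.

- **(a) Levels as contexts, $d=m$.** Let $L_i(x)$ be $c_i\colon(x,\mathsf{lev},x)$, for new contexts $c_0,\dots,c_d$. List the BRs $(G_i)$ one by one.

- **(b) Levels as data, $d=m$.** Let $L_i(x)$ be $(x,\mathsf{lev},\ell_i)$. Add the triples $(\ell_i,\mathsf{next},\ell_{i+1})$ for $i<d$, and use the single BR (1).

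- **(c) Levels in binary, $d=2^m-1$.** Let $L_i(x)$ be $\bigwedge_{j=1}^m(x,\mathsf{bit}_j,i_j)$, where $i_1\dots i_m$ is $i$ in binary and the digits $0,1$ are URIs. For each $j=1,\dots,m$, take a vector $\vec v$ of $j-1$ variables and the BR

$$L_{\vec v\,01\dots1}(x)\wedge L_{\vec v\,01\dots1}(y)\ \to\ \exists z\ \mathrm{cat}(z,x,y)\wedge L_{\vec v\,10\dots0}(z).$$

Each version gives a quad-system $QS_w$ that is computable from $w$ in polynomial time.

Local inference plays no part in these systems. Every predicate in our BRs and query is an unreserved URI or a variable that also occurs as a subject of $\mathsf{from}$. By (L) and induction on the steps, LIR adds only triples with reserved predicates, our BRs and query never match these triples, and our BRs never write a reserved URI. In the same induction, $\mathsf{from}$ holds only of the URIs $[p,p']$, so these are the only predicates that (2) writes.

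Call the letters of $\Gamma$ and the Skolem nodes *word nodes*. The generating BRs write only triples whose subject is the fresh node. By induction, each word node therefore has exactly one level, each Skolem node has exactly one left and one right part, and each generating step is an application of some $(G_i)$.

Define the *value* of a word node by $\bar a=a$ for $a\in\Gamma$, and $\bar z=\bar x\bar y$ if $\mathrm{cat}(z,x,y)$ holds. Values at level $i$ have length $2^i$.

**Claim (1).** *In version (a), $QS_w$ is csafe and msafe. In versions (b) and (c) it is safe. In all versions the dChase is finite, and for $i\le d$ every word of length $2^i$ over $\Gamma$ is the value of a node of level $i$.*

*Proof.* The Skolem descendants of a node have smaller levels than the node. So it suffices to show that the attributes compared in Definition 2 determine the level $i$ of a Skolem node.

- In (a), the origin rule is $(G_{i-1})$ and the origin contexts are $\{c,c_i\}$. Either determines $i$.
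- In (b), the origin vector ends in the URI $\ell_i$, which $\cong$ preserves.
- In (c), the origin rule determines $j$ and the last $m-j+1$ digits of $i$. The other digits are the URIs assigned to the frontier variables $\vec v$, which $\cong$ preserves.

The dChase is finite by Lemmas 2 and 3, so it satisfies every $(G_i)$ by Lemma 1. The last assertion follows by induction on $i$. ∎

**Claim (2).** *The dChase contains $(x,[p,p'],x')$ iff $x,x'$ are word nodes of the same level and $(\bar x,\bar x')$ labels a path of $\mathcal A$ from $p$ to $p'$.*

*Proof.* The triples of the quad-graph satisfy the "only if" part, and (2) preserves it.

For the "if" part, use induction on the level. At level 0 the path is a single transition, which is listed in the quad-graph. At a higher level, cut the path in the middle. The induction hypothesis gives one triple for the left parts of $x,x'$ and one for their right parts, and (2) joins them. ∎

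**Claim (3).** *$QS_w\models CQ$ iff $M$ accepts $w$.*

*Proof.* Let $u$ be a configuration word. The words $u'$ with $(u,u')\in S_j$ are exactly the configuration words of length $|u|$ that describe the $\delta_j$-successor of $u$, if $u$ is universal, or either successor, if $u$ is existential. In the remaining states there are none.

By Claim 2 and induction on the applications of (3) and (4), if $\mathrm{win}(x)$ is derived and $\bar x$ is a configuration word, then $\bar x$ describes an accepting configuration. A match of $CQ$ gives such an $x$ with $\bar x\in\hat w\Box^*$. So if $QS_w\models CQ$, then $M$ accepts $w$, by Lemma 1.

Conversely, each configuration reachable on input $w$ fits in $2^d$ cells, so by Claim 1 it is described by a node of level $d$. We show that $\mathrm{win}(x)$ holds for every node $x$ of level $d$ that describes a reachable accepting configuration. Use induction on the definition of acceptance, with Claim 2 supplying the triples for $A$, $S_0$ and $S_1$.

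- In an accepting state, apply (3).
- In a universal state, apply (4) to level-$d$ nodes $y,z$ for the two successors.
- In an existential state, apply (4) with $y=z$ a level-$d$ node for the successor that witnesses acceptance.

If $M$ accepts $w$, a node with value $\hat w\Box^{2^d-|w|}$ therefore matches $CQ$. ∎

Version (a) proves 2EXPTIME-hardness in combined complexity for csafe and for msafe systems. In version (b) the BRs and the query are fixed, which proves 2EXPTIME-hardness in data complexity for safe systems. Version (c) proves 3EXPTIME-hardness in combined complexity for safe systems.

*PTIME-hardness.* Evaluating a circuit of binary AND and OR gates on given inputs is PTIME-complete under logarithmic-space reductions [5]. Keep only (3), (4) and $CQ$, and encode the circuit by the triples

- $(t,S_0,t_0)$ and $(t,S_1,t_1)$, for an AND gate $t$ with inputs $t_0,t_1$;
- all four $(t,S_i,t_j)$, for an OR gate $t$ with inputs $t_0,t_1$;
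- $(t,A,t)$ for each true input $t$, and $(t,I,t)$ for the output $t$.

By induction on the circuit, $\mathrm{win}(t)$ is derived iff $t$ evaluates to true. No Skolem node is created, so the system is csafe and msafe. This completes the proof of Theorem 1. ∎

## 5 Related Work

*Quad-systems.* The three classes and the statement of Theorem 1(1) are due to Joseph et al. [1]. The error for safe systems lies in their Lemma 3. The proof of its part (i) first obtains an exponential bound on descendance depth, and then lowers it to a polynomial by an informal argument about "filter" rules. Version (c) above has depth $2^m-1$ with rules of size $O(m^2)$. The proof of part (iii) takes the depth to be constant when the rules are fixed, which Example 1 contradicts. We know of no earlier correction.

*Forall-existential rules with a finite chase.* Counting new values by depth, as in Lemma 3, is a standard method. See Fagin et al. [3], Cuenca Grau et al. [6] and, closest to our formulation, Zhang et al. [7, Proposition 3]. The last paper also obtains 3EXPTIME-completeness for rule sets of exponentially bounded depth.

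The pairing rule $(G_i)$ comes from Calì et al. [2]. Zhang et al. [7] read the resulting values as binary strings. Urbani et al. [8] and Hanisch and Krötzsch [9] let the data determine the number of levels, and obtain data complexity beyond PTIME for their own classes. Our Example 1 is a variant of [9, Example 3]. Labelling nodes with the bits of a level number appears in Calautti et al. [10].

The reductions in [1, 2, 7, 8, 9] arrange the generated values in a long linear order on which a machine is simulated. The simplification offered here is to omit that stage and use the values themselves as configurations.

*Logic programs and automata.* The ideas behind this step are classical. Shapiro [11] simulates alternating machines by logic programs whose terms hold the tape. Dantsin and Voronkov [12] represent exponentially large tilings by balanced terms. Rule (2) is the state-pair construction of Bar-Hillel et al. [13], written as one BR.

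## 6 Summary and Conclusion

Table 1 collects the results. The complexity of each class is governed by the length of the chains that it permits.

| Quad-system fragment | Chain length | Data complexity | Combined complexity |
|---|---|---|---|
| Csafe | at most $e$ | PTIME-complete | 2EXPTIME-complete |
| Msafe | at most $e$ | PTIME-complete | 2EXPTIME-complete |
| Safe | at most $e(2n)^k$ | 2EXPTIME-complete | 3EXPTIME-complete |

**Table 1.** Complexity of CCQ entailment. Hardness assumes (L).

Csafety and msafety bound this length by the number of existential variables. Safety also lets the URIs in an origin vector act as a counter, and this accounts for its higher complexity.
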